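# Consensus in *Ad Hoc* WSNs With Noisy Links: A Short Proof by Energy and Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schizas, Ribeiro, and Giannakis showed that their robust distributed best linear unbiased estimator (RD-BLUE) converges in the mean to the centralized estimator, with a bounded and convergent noise covariance. We give a short proof under the original hypotheses: a connected network with bridge sensors, global identifiability, arbitrary positive penalties, and zero-mean white link noise. The unforced recursion is a discrete damped oscillator. Its loss of energy yields the covariance claim, and a conserved momentum identifies the limit of the mean. Neither step uses eigenvalues or a convergence theorem from optimization. The original eigenvector formula for the limiting covariance follows whenever the transition matrix has an eigenbasis, which that formula presupposes. The same energy inequality proves convergence of the distributed maximum likelihood estimator (MLE) over ideal links, for positive log-concave likelihoods with a unique joint maximizer.**

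***Index Terms*—Distributed estimation, energy methods, method of multipliers, wireless sensor networks (WSNs).**

## I. Introduction

Sensors in an *ad hoc* wireless sensor network (WSN) reach a common estimate through repeated exchanges with their neighbors. Every exchange adds noise, and under plain consensus averaging the accumulated variance grows without bound [12]. Schizas, Ribeiro, and Giannakis [10] used the alternating-direction method of multipliers (ADMM) to distribute the maximum likelihood estimator (MLE) and the best linear unbiased estimator (BLUE). Their main theorem [10, Prop. 4] concerns a robust variant, RD-BLUE. Over a connected network with zero-mean white link noise, its local estimates converge in the mean to the BLUE, and their covariance has a finite limit. The parameter must be identifiable from the pooled data, but not necessarily at any single sensor.

The proof in [10, Apps. G and H] is spectral. It locates the eigenvalues of a nonsymmetric transition matrix through a case analysis of quadratic roots. It then excludes Jordan blocks at 1, a step that is only sketched, and computes the dominant left and right eigenvectors.

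Later analyses of noisy ADMM treat average consensus [5], [14], [15], or obtain mean-square bounds [8] from the contraction estimate of [11], which requires every local cost to be strongly convex. Global identifiability suffices in [7], where links are ideal and the analysis is again spectral. Both [7] and [15] observe that information on the transition matrix can instead be drawn from the general ADMM convergence theorem [2], [3], which then carries the difficulty.

Here we work directly with the RD-BLUE recursion, whose unforced form is

$$W\delta^2z(k)+Q\,\delta z(k)+Lz(k)=0 .$$

The matrices $W,Q,L$ are positive semidefinite, and $\delta$ is the backward difference. Multiplying by $\delta z(k)^T$ shows that the differences are square summable, which is exactly what a finite noise variance requires. Summing the equation over the sensors gives a conserved quantity, which determines the limit.

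The tools are known. Damped matrix second-order systems are classical in continuous time [1]. Mechanical and circuit models of distributed optimization, with their energies, appear in [13] and [4]. Depending on the sequence to which it is applied, our energy is a form of the usual ADMM Lyapunov function [2], [3, App. A] or of the monotone residual in [6]. Our contribution is to show that this energy and one conservation law replace the whole spectral analysis of RD-BLUE.

Section II states the problem and the energy inequality. Section III applies the inequality to ideal links. Section IV contains the main theorem and does not depend on Section III. Section V concludes, and the proofs are in the Appendix.

## II. Preliminaries and Problem Statement

Let $J$ sensors form an undirected graph, and let $\mathcal N_j$ consist of sensor $j$ and its neighbors. Fix a set $\mathcal B$ of bridge sensors, put $\mathcal B_j:=\mathcal N_j\cap\mathcal B$, and choose any penalties $c_j>0$. Sensor $j$ holds data $x_j$ on an unknown $s\in\mathbb R^p$. As in [10], there are two scenarios.

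**(s1)** Sensor $j$ knows its negative log-likelihood $f_j(s):=-\ln p_j(x_j;s)$. The target $\hat s_{ML}$ minimizes $\sum_jf_j$.

**(s2)** Sensor $j$ knows that $x_j$ has mean $H_js$ and covariance $\Sigma_j\succ0$. The target is

$$\hat s_{BL}:=\Big(\sum_jH_j^T\Sigma_j^{-1}H_j\Big)^{-1}\sum_jH_j^T\Sigma_j^{-1}x_j.\tag{1}$$

The data are held fixed, and expectations are over the link noise. The main theorem uses the following assumptions, all of which are made in [10].

**(a1)** The graph is connected, every $\mathcal B_j$ is nonempty, and $\mathcal B_i\cap\mathcal B_j\ne\emptyset$ whenever $i$ and $j$ are neighbors.

**(a2)** The matrix $[H_1^T\ \cdots\ H_J^T]^T$ has full column rank.

**(a3)** The vector of all link noises in iteration $k$ has zero mean and a finite covariance that does not depend on $k$. Noises in different iterations are uncorrelated.

We write $\delta z(k):=z(k)-z(k-1)$ and $\|z\|_M^2:=z^TMz$. A semicolon denotes vertical stacking. With $U:=\mathbf 1_J\otimes I_p$, the vectors $Ua$ are those on which all sensors agree.

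For $z=[z_1;\dots;z_J]\in\mathbb R^{Jp}$, bridge $b$ forms the average

$$m_b(z):=\frac1{C_b}\sum_{j\in\mathcal N_b}c_jz_j,\qquad C_b:=\sum_{j\in\mathcal N_b}c_j .$$

Define matrices $W$, $L$, and $D$ by

$$[Wz]_j:=c_j\sum_{b\in\mathcal B_j}m_b(z),\qquad [Lz]_j:=c_j\sum_{b\in\mathcal B_j}\big(z_j-m_b(z)\big),\qquad D:=W+L.\tag{2}$$

Thus $D=\operatorname{diag}(c_j|\mathcal B_j|I_p)$. The first lemma is a matrix form of facts used in [10, Prop. 1 and (66)].

*Lemma 1:* The matrices $W$ and $L$ are symmetric positive semidefinite. Under (a1), $\ker L=\operatorname{range}U$, and in particular $U^TL=0$.

*Proof:* See Appendix A.

In the next lemma, $W$ acts as a mass, $L$ as a stiffness, and $g$ as friction.

*Lemma 2:* If

$$W\delta^2z(k)+g(k)+Lz(k)=0,\qquad k\ge1,\tag{3}$$

then for every $N\ge1$,

$$\sum_{k=1}^N\Big[2g(k)^T\delta z(k)+\|\delta z(k)\|_L^2\Big]\le\|\delta z(0)\|_W^2+\|z(0)\|_L^2.\tag{4}$$

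*Proof:* See Appendix B.

## III. Distributed MLE and BLUE

Over ideal links, the D-MLE algorithm [10, (7)–(9)] runs, for $k\ge0$,

$$v_j^b(k)=v_j^b(k-1)+c_j[s_j(k)-\bar s_b(k)],\qquad b\in\mathcal B_j,\tag{5}$$

$$s_j(k+1)=\arg\min_s\Big\{f_j(s)+\sum_{b\in\mathcal B_j}\Big[v_j^b(k)^Ts+\frac{c_j}2\|s-\bar s_b(k)\|^2\Big]\Big\},\tag{6}$$

$$\bar s_b(k+1)=\frac1{C_b}\sum_{j\in\mathcal N_b}\big[v_j^b(k)+c_js_j(k+1)\big],\qquad b\in\mathcal B.\tag{7}$$

For this section only, we assume the following.

**(a4)** Each $f_j:\mathbb R^p\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous. Their sum has a unique minimizer $\hat s_{ML}$, and there are subgradients $g_j^*\in\partial f_j(\hat s_{ML})$ with $\sum_jg_j^*=0$.

*Proposition 1:* Under (a1) and (a4), the iterates (5)–(7), started from arbitrary values, satisfy

$$\lim_{k\to\infty}s_j(k)=\lim_{k\to\infty}\bar s_b(k)=\hat s_{ML}\qquad\text{for all }j\text{ and all }b\in\mathcal B.$$

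*Proof:* See Appendix C.

This is [10, Prop. 2], obtained there by citing the ADMM theorem in [2]. Under (a2), the choice $f_j(s)=\|\Sigma_j^{-1/2}(H_js-x_j)\|^2$ gives convergence of D-BLUE to $\hat s_{BL}$, which is [10, Prop. 3].

*Remark 1:* For proper convex functions whose domains have a common relative interior point, the subdifferential of the sum is the sum of the subdifferentials [9, Thm. 23.8]. For positive log-concave likelihoods, (a4) therefore asks only that the MLE exist and be unique. In [10], uniqueness is attributed to log-concavity. It has to be assumed, as two distinct observations of a Laplace location parameter show.

## IV. Noise-Robust D-BLUE

### A. The RD-BLUE Recursion

Let

$$Q_j:=2H_j^T\Sigma_j^{-1}H_j,\qquad B_j:=Q_j+c_j|\mathcal B_j|I_p,\qquad \hat x_j:=2B_j^{-1}H_j^T\Sigma_j^{-1}x_j .$$

RD-BLUE [10, (33), (34)] starts from $\phi_j(0)=\hat x_j$ and $\phi_j(-1)=0$. For $k\ge0$ it computes

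$$\bar\psi_b(k)=\frac1{C_b}\sum_{j\in\mathcal N_b}c_j\big[2\phi_j(k)-\phi_j(k-1)+\bar\eta_b^j(k)\big],\tag{8}$$

$$\phi_j(k+1)=\hat x_j+\big(I-c_j|\mathcal B_j|B_j^{-1}\big)\phi_j(k)+c_jB_j^{-1}\sum_{b\in\mathcal B_j}\big[\bar\psi_b(k)+\eta_j^b(k)\big].\tag{9}$$

Here $\bar\eta_b^j$ and $\eta_j^b$ are the link noises, which vanish for $j=b$. The estimate at sensor $j$ is the difference $\delta\phi_j(k)$.

The total noise entering (9) is

$$n_j(k):=c_jB_j^{-1}\sum_{b\in\mathcal B_j}\Big[\eta_j^b(k)+\frac1{C_b}\sum_{i\in\mathcal N_b}c_i\bar\eta_b^i(k)\Big].$$

Stack the local vectors into $\phi(k)$, $\hat x$, and $n(k)$. By (a3), the $n(k)$ are zero-mean and uncorrelated, with a common covariance $R$. Put $Q:=\operatorname{diag}(Q_j)$ and $B:=\operatorname{diag}(B_j)$, so that

$$B=W+Q+L.\tag{10}$$

Substitute (8) into (9) and use $I-B^{-1}D=B^{-1}Q$. The state $\xi(k):=[\phi(k);\phi(k-1)]$ then obeys

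$$\xi(k+1)=A\xi(k)+F[\hat x+n(k)],\qquad\xi(0)=F\hat x,\tag{11}$$

where

$$A:=\begin{bmatrix}B^{-1}(Q+2W)&-B^{-1}W\\ I&0\end{bmatrix},\qquad F:=\begin{bmatrix}I\\0\end{bmatrix}.$$

This is the matrix $A$ of [10, Sec. V-C].

### B. Convergence Analysis

Assumption (a2) says that $U^TQU=2\sum_jH_j^T\Sigma_j^{-1}H_j$ is positive definite. The next lemma contains all that we need about $A$.

*Lemma 3:* Under (a1) and (a2), $\sum_{k\ge0}\|A^{k+1}-A^k\|^2<\infty$, and

$$\lim_{k\to\infty}A^k=P:=\begin{bmatrix}U\\U\end{bmatrix}(U^TQU)^{-1}U^T\begin{bmatrix}Q+W&-W\end{bmatrix}.\tag{12}$$

*Proof:* See Appendix D.

Let $\Sigma_\eta(k)$ be the covariance of $\delta\xi(k)=[\delta\phi(k);\delta\phi(k-1)]$, and put $K:=(A-I)F$. We can now state the main theorem.

*Proposition 2:* Under (a1)–(a3), and for all penalties $c_j>0$, RD-BLUE has the following properties.

(a) For every sensor $j$, $\lim_{k\to\infty}E[\delta\phi_j(k)]=\hat s_{BL}$.

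(b) The matrices $\Sigma_\eta(k)$ are bounded and converge to

$$\Sigma_\eta(\infty)=FRF^T+\sum_{t=0}^\infty A^tKRK^T(A^t)^T,\tag{13}$$

where the series converges absolutely.

(c) Counted with algebraic multiplicity, the eigenvalues of $A$ can be ordered so that $\lambda_1=\dots=\lambda_p=1$ and $|\lambda_i|<1$ for $i>p$. If $A$ has an eigenbasis $\{u_i\}$, with dual left eigenvectors $\{v_i\}$, then

$$\Sigma_\eta(\infty)=FRF^T+\sum_{i=p+1}^{2Jp}\sum_{i'=p+1}^{2Jp}\frac{u_iu_{i'}^T}{1-\lambda_i\lambda_{i'}}\;v_i^TKRK^Tv_{i'}.\tag{14}$$

*Proof:* See Appendix E.

In the notation of [10], $K=[-A_1;I]$ and $R=\Sigma_{\bar\eta\bar\eta}+\Sigma_{\bar\eta_b\bar\eta_b}$. Part (a) and (14) are therefore equations (44) and (45) of that paper, and (b) includes its boundedness claim.

*Remark 2:* The eigenbasis in (c) is needed to write (14) at all, and [10] uses one tacitly. It need not exist. Take two linked sensors with $p=1$, $\mathcal B=\{1\}$, $c_1=c_2=2$, $H_1=1$, $H_2=0$, and $\Sigma_1=\Sigma_2=1$. The eigenvectors of $A$ are the vectors $[\lambda u;u]$ with $u\neq0$ in the kernel of

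$$\lambda^2B-\lambda(Q+2W)+W=\begin{bmatrix}(2\lambda-1)^2&1-2\lambda\\1-2\lambda&2\lambda^2-2\lambda+1\end{bmatrix}.$$

The determinant is $2\lambda(\lambda-1)(2\lambda-1)^2$, and the kernel is one-dimensional at each root. Hence the $4\times4$ matrix $A$ has only three independent eigenvectors. Parts (a) and (b) cover such networks too.

The energy inequality also gives an explicit variance bound that is uniform in time.

*Corollary 1:* Under (a1)–(a3), $2Q+L$ is positive definite, and for every $k\ge1$,

$$E\,\big\|\delta\phi(k)-E[\delta\phi(k)]\big\|_{2Q+L}^2\le2\operatorname{tr}(BR).\tag{15}$$

*Proof:* See Appendix F.

## V. Concluding Remarks

The splitting $B=W+Q+L$ explains the robustness of RD-BLUE. Energy is lost through $L$ when the sensors move differently, and through $Q$ when they move together. Connectivity and global identifiability thus leave no motion undamped. A noise sample may shift the state permanently, but its effect on the differences is square summable. The data enter at every step, and conservation of momentum shows that they produce a mean drift tending to the BLUE.

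## Appendix

### A. Proof of Lemma 1

Use $b\in\mathcal B_j\iff j\in\mathcal N_b$ for bridges $b$, together with $\sum_{j\in\mathcal N_b}c_j(z_j-m_b(z))=0$. Then (2) gives

$$y^TWz=\sum_{b\in\mathcal B}C_b\,m_b(y)^Tm_b(z),\qquad y^TLz=\sum_{b\in\mathcal B}\sum_{j\in\mathcal N_b}c_j\big(y_j-m_b(y)\big)^T\big(z_j-m_b(z)\big).$$

Both forms are symmetric and positive semidefinite. Moreover, $Lz=0$ exactly when $z_j$ is constant on each $\mathcal N_b$. Neighbors share a bridge and the graph is connected, so this holds exactly when all $z_j$ are equal. □

### B. Proof of Lemma 2

Define the energy $V(k):=\|\delta z(k)\|_W^2+\|z(k)\|_L^2\ge0$. Multiply (3) by $2\delta z(k)^T$, and apply the identity

$$2a^TM(a-a')=\|a\|_M^2-\|a'\|_M^2+\|a-a'\|_M^2$$

with $(M,a,a')=(W,\delta z(k),\delta z(k-1))$ and with $(M,a,a')=(L,z(k),z(k-1))$. This gives

$$2g(k)^T\delta z(k)+\|\delta z(k)\|_L^2+\|\delta^2z(k)\|_W^2=V(k-1)-V(k).$$

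Drop the nonnegative third term and sum over $k$. □

### C. Proof of Proposition 1

Let $\mathbf s(k)$, $y(k)$, and $g^*$ stack the vectors $s_j(k)$, $\sum_{b\in\mathcal B_j}v_j^b(k)$, and $g_j^*$, respectively. Put $f(\mathbf s):=\sum_jf_j(s_j)$ and $\mathbf s^*:=U\hat s_{ML}$.

Equations (5) and (7) give $\sum_{j\in\mathcal N_b}v_j^b(k)=0$ for $k\ge1$. Hence $U^Ty(1)=0$, and for $k\ge2$ we have $\bar s_b(k)=m_b(\mathbf s(k))$ and $\delta y(k)=L\mathbf s(k)$. For $k\ge3$, optimality in (6) then reads

$$h(k):=-y(k-1)-D\mathbf s(k)+W\mathbf s(k-1)=-y(k)-W\delta\mathbf s(k)\in\partial f(\mathbf s(k)).\tag{16}$$

Since $U^T(y(1)+g^*)=0$, Lemma 1 provides $z(1)$ with $Lz(1)=y(1)+g^*$. Continue this sequence by $\delta z(k):=\mathbf s(k)-\mathbf s^*$ for $k\ge2$. Then $Lz(k)=y(k)+g^*$, and (16) is (3) for $k\ge3$, with $g(k)=h(k)-g^*$.

Consider the gap function, which is also used in [13],

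$$\Psi(\mathbf s):=\big[f(\mathbf s)-f(\mathbf s^*)-g^{*T}(\mathbf s-\mathbf s^*)\big]+\tfrac12\|\mathbf s\|_L^2 .$$

The subgradient inequalities at $\mathbf s^*$ and at $\mathbf s(k)$ give

$$0\le2\Psi(\mathbf s(k))\le2g(k)^T\delta z(k)+\|\delta z(k)\|_L^2 .$$

By Lemma 2, with time shifted by two, $\Psi(\mathbf s(k))\to0$.

Both terms of $\Psi$ are nonnegative. So $\Psi(\mathbf s)=0$ forces $\mathbf s=Ua$ and, because $U^Tg^*=0$, also $f(Ua)=f(\mathbf s^*)$. By uniqueness, $\Psi$ vanishes only at $\mathbf s^*$. Being lower semicontinuous, it has a positive lower bound on each sphere $\|\mathbf s-\mathbf s^*\|=\varepsilon>0$. By convexity the same bound holds outside that sphere. Therefore $\mathbf s(k)\to\mathbf s^*$, and $\bar s_b(k)=m_b(\mathbf s(k))\to\hat s_{ML}$. □

### D. Proof of Lemma 3

Take any $z(0)$ and $z(-1)$, and define $[z(k);z(k-1)]:=A^k[z(0);z(-1)]$. Then $Bz(k)=(Q+2W)z(k-1)-Wz(k-2)$, which by (10) is

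$$W\delta^2z(k)+Q\,\delta z(k)+Lz(k)=0,\qquad k\ge1.\tag{17}$$

*Energy.* Lemma 2 with $g=Q\,\delta z$ gives

$$\sum_{k\ge1}\|\delta z(k)\|_{2Q+L}^2\le\|\delta z(0)\|_W^2+\|z(0)\|_L^2.\tag{18}$$

The matrix $2Q+L$ is positive definite. Indeed, $\|z\|_L=0$ forces $z=Ua$, and then $\|z\|_Q=0$ forces $a=0$ by (a2). Hence $\sum_k\|\delta z(k)\|^2<\infty$. Letting the initial vector run through a basis proves the first claim.

*Momentum.* Since $\delta z(k)\to0$, (17) gives $Lz(k)\to0$. By Lemma 1, $z(k)=Ua(k)+o(1)$ for some $a(k)\in\mathbb R^p$. Multiplying (17) by $U^T$ shows that $U^T[W\delta z(k)+Qz(k)]$ is the same for all $k\ge0$. Thus

$$U^TQU\,a(k)+o(1)=U^T\big[(Q+W)z(0)-Wz(-1)\big].$$

Solving for $a(k)$ gives (12). □

### E. Proof of Proposition 2

Recursion (11) has the solution $\xi(k)=\sum_{t=0}^kA^tF\hat x+\sum_{t=0}^{k-1}A^tFn(k-1-t)$. Since $(A^{t+1}-A^t)F=A^tK$, we get for $k\ge1$

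$$\delta\xi(k)=A^kF\hat x+Fn(k-1)+\sum_{t=0}^{k-2}A^tK\,n(k-2-t).\tag{19}$$

(a) By Lemma 3, $E[\delta\xi(k)]=A^kF\hat x\to PF\hat x$. By (10) and $U^TL=0$, we have $U^T(Q+W)=U^TB$. Every $p\times1$ block of $PF\hat x$ therefore equals

$$(U^TQU)^{-1}U^TB\hat x=\Big(\sum_jQ_j\Big)^{-1}\sum_j2H_j^T\Sigma_j^{-1}x_j=\hat s_{BL}.$$

(b) The noise terms in (19) are uncorrelated, so

$$\Sigma_\eta(k)=FRF^T+\sum_{t=0}^{k-2}A^tKRK^T(A^t)^T.\tag{20}$$

The $t$th summand has spectral norm at most $\|R\|\,\|A^{t+1}-A^t\|^2$, which is summable by Lemma 3.

(c) Since $A^k$ converges, so does $\lambda^k$ for each eigenvalue $\lambda$. Thus $\lambda=1$ or $|\lambda|<1$. The multiplicity of 1 is therefore

$$\lim_{k\to\infty}\operatorname{tr}A^k=\operatorname{tr}P=\operatorname{tr}\big[(U^TQU)^{-1}U^TQU\big]=p .$$

Given an eigenbasis, $v_i^TK=(\lambda_i-1)v_i^TF=0$ for $i\le p$, so $A^tK=\sum_{i>p}\lambda_i^tu_iv_i^TK$. Substituting this into (13) and summing the geometric series gives (14). □

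### F. Proof of Corollary 1

Positive definiteness was shown in Appendix D. Write $R=\sum_lr_lr_l^T$, and let $z^{(l)}$ solve (17) with $z^{(l)}(0)=r_l$ and $z^{(l)}(-1)=0$. The upper halves of $Fr_l$ and $A^tKr_l$ are $\delta z^{(l)}(0)$ and $\delta z^{(l)}(t+1)$. By (20) and (18), the left side of (15) equals

$$\sum_l\sum_{t=0}^{k-1}\|\delta z^{(l)}(t)\|_{2Q+L}^2\le\sum_l\|r_l\|_{2Q+2L+W}^2\le2\sum_l\|r_l\|_B^2=2\operatorname{tr}(BR).\qquad\square$$
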